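# On Most Economical Nonparametric Selection Procedures for Dependent Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single-stage selection of the best of $k$ populations characterized by functionals $\theta_i=\int g_i\,dF_i$, where $0\le g_i\le1$ and both bounds are attained. The populations are observed in independent, identically distributed blocks, and the dependence within a block is arbitrary and unknown. Let $d$ be the width of the indifference zone, let $P^*=1-\delta\ge 3/4$, and put $K=\log k$, $L=\log(1/\delta)$. We prove that, as $d\to0$ and $K+L\to\infty$, the smallest number of blocks which meets the $P^*$-condition is asymptotic to
$$\frac{\big(\sqrt L+\sqrt{\max(K,L)}\big)^2}{2d^2}.$$
Thus, to first order, up to $1/\delta$ populations need no more blocks than two do, and for $k\ge1/\delta$ arbitrary dependence needs no more blocks than independence. The bound is attained by a non-randomized procedure. If $K/L$ tends to a limit in $(0,9)$, it is attained by no monotone procedure, and in particular not by selecting the largest sample mean.

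**Key Words:** Selection and ranking, nonparametric, indifference zone, dependent populations, most economical procedure.

**AMS subject classification:** Primary 62F07, 62G99. Secondary 62C20.

## 1 Introduction

An experimenter who compares several alternatives often tries all of them on the same material. Treatments are applied within blocks, systems are simulated with common random numbers, and classifiers are scored on one test set. The responses are then dependent, and usually little is known about how. In the indifference zone approach of Bechhofer (1954), the basic question is how many observations are needed to select the best alternative with probability $P^*$. A procedure which needs the fewest is called most economical (Hall, 1958).

For independent populations characterized by bounded functionals, Gupta and Hande (1990) answered this question. They replace each observation by a Bernoulli variable with the same mean, and show that selecting the largest total is most economical. This reduces the problem to the binomial one of Sobel and Huyett (1957); see Wu and Chen (2026) for recent work on its least favorable configuration. They also show that passing to a non-randomized procedure at most doubles the error probability. In this paper we study their problem without independence.

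The classical optimality theory for the largest sample mean rests on permutation symmetry (Bahadur and Goodman, 1952; Eaton, 1967), which general dependence destroys. Tamhane (1980) treated two matched Bernoulli populations. Conservative procedures for correlated normal populations were given by Ramberg (1972) and by Nelson and Matejcik (1995). For fixed $k$, Joo (2025) characterized the normal minimax regret rule for a given covariance matrix. Saad, Blanchard and Verzelen (2023) gave sequential procedures which adapt to the covariances, and inference on the winner among dependent binomials is studied in [21]. To our knowledge, the most economical sample size under arbitrary dependence has not been determined, even to first order, when $k$ and $1/(1-P^*)$ are both large.

To formulate the problem, let $\Pi_1,\dots,\Pi_k$ be $k\ge2$ populations, where $\Pi_i$ has distribution $F_i$ on $R^p$ and is characterized by
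$$\theta_i=\int_{R^p} g_i\,dF_i .$$
Here $g_i$ is known, $0\le g_i\le 1$, and $g_i$ takes both of the values 0 and 1. We observe $n$ independent blocks $(X_{1t},\dots,X_{kt})$ with a common joint distribution $F$. The marginals of $F$ are $F_1,\dots,F_k$, and nothing else is assumed. Put
$$\delta=1-P^*,\qquad K=\log k,\qquad L=\log(1/\delta),\qquad \Lambda=K+L .$$
All limits are taken along arbitrary sequences of $(k,\delta,d)$ such that
$$\delta\le 1/4,\qquad d\to0,\qquad \Lambda\to\infty , \tag{1}$$
where $d$ is the width of the indifference zone. No relation between the rates is required.

In Sections 2 and 3 we find the most economical sample size in this limit. Only two forms of dependence turn out to matter: a pair of perfectly opposed populations, and complete independence. In Section 4 we find the sample size needed by the largest sample mean, and a lower bound for all monotone procedures. The differences are polynomial in the error probability. For example, let $d\to0$, $nd^2\to\infty$ and $k=\lfloor e^{nd^2/2}\rfloor$, so that the usual bound $(k-1)e^{-nd^2/2}$ tends to one. The worst-case error probabilities are then as follows.

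| Procedure | Worst-case error probability |
|---|---|
| Largest sample mean | $k^{-9/16+o(1)}$ |
| Any monotone procedure | at least $k^{-2/3+o(1)}$ |
| Optimal procedure | $k^{-1+o(1)}$ |

Our procedure credits a population for its lead over other populations which are correlated with its opponent in the same way. The idea that a clear lead reduces the need for a multiplicity correction is familiar from inference after selection; see Gutmann and Maymin (1987), Zrnic and Fithian (2024), Sood (2025) and [22]. Here the lead is used to change which population is selected.

## 2 Indifference Zone Approach

Let $\theta_{[1]}\le\dots\le\theta_{[k]}$ be the ordered values, and let
$$\mathcal F'=\{F:\theta_{[k]}-\theta_{[k-1]}\ge d\}.$$
A correct selection (CS) is the selection of the population associated with $\theta_{[k]}$.

**Goal:** Find the smallest $n^*=n^*(k,d,\delta)$ such that for every $n\ge n^*$ some procedure $R$, possibly randomized, satisfies
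$$P_F(CS\mid R,n)\ge P^*\quad\text{for every }F\in\mathcal F'. \tag{2}$$

Let $n_{\rm ind}$ be the corresponding number when $F$ is restricted to product distributions. This is the sample size of Gupta and Hande.

**Theorem 2.1:** *Under* (1),
$$n^*\sim\frac{\big(\sqrt L+\sqrt{\max(K,L)}\big)^2}{2d^2},$$
*and the same holds if only non-randomized procedures are allowed. Moreover:*

[1] *if $k\le1/\delta$, then $n^*(k,d,\delta)\sim n^*(2,d,\delta)$;*

[2] *if $k\ge1/\delta$, then $n^*(k,d,\delta)\sim n_{\rm ind}(k,d,\delta)$.*

The upper bound is proved in this section, and the proof is completed in Section 3.

We need some notation. Fix $0<\epsilon\le1/4$, a number $a>0$, and a nonsingular correlation matrix $\Gamma=(r_{ij})$. When $r_{ij}<0$, define the *companions of $j$ relative to $i$* by
$$N(j|i)=\Big\{l\ne j:\ |r_{il}-r_{ij}|\le\epsilon,\ \ r_{jl}-r_{ij}r_{il}\ge-\epsilon\sqrt{1-r_{ij}^2}\Big\}.$$
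For $y\in R^k$ define the lead of $j$ over its companions, and its truncation, by
$$m_{j|i}(y)=y_j-\max_{l\in N(j|i)}y_l,\qquad M_{j|i}(y)=\min\{a/2,\ \max(0,m_{j|i}(y))\}.$$
The lead is $+\infty$ if there are no companions. For $i\ne j$ let
$$S_{ij}(y)=\begin{cases}y_i-y_j,& r_{ij}\ge0,\\ y_i-y_j+M_{i|j}(y)-M_{j|i}(y),& r_{ij}<0.\end{cases}$$
Since $S_{ij}=-S_{ji}$, at most one index $i$ has $S_{ij}(y)>0$ for all $j\neq i$.

Now put $Z_t=(2g_i(X_{it})-1)_{i\le k}\in[-1,1]^k$. Let $\hat\Sigma$ be the empirical covariance matrix of the first $n_1=\lceil\epsilon n\rceil$ of these vectors, with divisor $n_1$, and let $n_2=n-n_1$. For a small $\eta=\eta(\epsilon)>0$, to be chosen in the proof of Theorem 2.3, set
$$\Sigma'=(1-\eta)\hat\Sigma,\qquad \Gamma=\Sigma'+{\rm diag}(1-\Sigma'_{ii}),\qquad a=\sqrt{2L+16\epsilon\Lambda}.$$
Then $\Gamma$ is a nonsingular correlation matrix. We propose the following procedures.

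**Procedure $R_\epsilon$:** Draw an auxiliary vector $V\sim N(0,\Gamma-\Sigma')$, and put
$$Y=n_2^{-1/2}\sum_{t>n_1}Z_t+V.$$
Select $\Pi_i$ if $S_{ij}(Y)>0$ for all $j\ne i$. If there is no such $i$, select $\Pi_1$.

**Procedure $R'_\epsilon$:** Select the population which $R_\epsilon$ is most likely to select, given the data. In case of ties take the smallest index.

The procedure $R'_\epsilon$ is non-randomized. We first study the statistics $S_{ij}$ for normal observations.

**Theorem 2.2:** *Let $0<\epsilon\le1/4$, $0<a\le b$ and $k\le e^{b^2/2}$. Let $Y\sim N(\mu,\Gamma)$, where $\Gamma$ is any nonsingular correlation matrix and*
$$\mu_1-\mu_j\ge\Delta:=(1+4\epsilon)(a+b)\quad\text{for all }j\ne1.$$
*Then*
$$P\Big(\min_{j\ne1}S_{1j}(Y)\le\epsilon(a+b)\Big)\le 6\epsilon^{-5}e^{-(1-\epsilon)a^2/2}.$$

**Proof:** Choose unit vectors $v_i$ with $\langle v_i,v_j\rangle=r_{ij}$. Write $Y=y(W)$, where $y_i(w)=\mu_i+\langle v_i,w\rangle$ and $W$ is standard normal. For $j\ne1$ let
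$$u_j=\frac{v_j-r_{1j}v_1}{\sqrt{1-r_{1j}^2}}.$$
The last condition in the definition of $N(j|1)$ says that $\langle v_l,u_j\rangle\ge-\epsilon$.

Let $U_1$ be the set of the $u_j$. Let $U_2$ be the set of normalized nonzero projections of the vectors $v_j+v_l$ on the orthogonal complement of $v_1$. Define
$$z(w)=|\langle v_1,w\rangle|,\qquad \xi(w)=\max\Big\{0,\ \max_{u\in U_1}\langle u,w\rangle^2-b^2,\ \max_{u\in U_2}\langle u,w\rangle^2-2b^2\Big\},$$
and $H(w)=z(w)^2+\xi(w)$. Since $|U_1|\le k$ and $|U_2|\le k^2$, we have $P(\xi(W)>x)\le2e^{-x/2}$ for $x\ge0$. Also $z(W)$ and $\xi(W)$ are independent. Hence
$$E\,e^{(1-\epsilon)H(W)/2}\le\epsilon^{-1/2}\cdot\frac2\epsilon . \tag{3}$$

*Step 1: There are few leaders.* Call $j$ a *leader at $w$* if $r_{1j}<0$ and $m_{j|1}(y(w))>0$. Divide $[-1,0)$ into $\lceil1/\epsilon\rceil$ intervals of length at most $\epsilon$.

Suppose that $j\ne l$ are leaders and that $r_{1j},r_{1l}$ lie in the same interval. If $\langle u_j,u_l\rangle\ge-\epsilon$, each would be a companion of the other, giving both $y_j>y_l$ and $y_l>y_j$. Hence $\langle u_j,u_l\rangle<-\epsilon$. A family of unit vectors with this property has at most $1+1/\epsilon$ members, because its sum has nonnegative squared length. So at every $w$ there are at most $4\epsilon^{-2}$ leaders.

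*Step 2: The exceptional event.* Let $\mathcal S$ be the set of multiples of $\epsilon a$ in $(0,a/2]$. For $s\in\mathcal S$, let $E_s$ be the event that, for some $j$, the point $w=W-su_j$ satisfies
$$j\text{ is a leader at }w,\qquad t:=\langle u_j,w\rangle\ge0,\qquad H(w)+2st+s^2>a^2 . \tag{4}$$
The density of $W-su_j$ with respect to the law of $W$ is $e^{-st-s^2/2}$. On the set (4) this is at most
$$\min\{1,e^{(H(w)-a^2)/2}\}\le e^{(1-\epsilon)(H(w)-a^2)/2}.$$
Summing over $j$ inside the integral, and using Step 1 and (3), we get
$$P(E_s)\le8\epsilon^{-7/2}e^{-(1-\epsilon)a^2/2}.$$

By (3), the event $E_0=\{H(W)>a^2\}$ has probability at most $2\epsilon^{-3/2}e^{-(1-\epsilon)a^2/2}$. Since $|\mathcal S|\le1/(2\epsilon)$, the union of all these events has probability at most the asserted bound. It remains to show that $S_{1j}>\epsilon(a+b)$ for every $j\neq1$ outside this union.

This is a deterministic statement. By homogeneity we may take $a=1\le b$. We will use
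$$|\langle u,w\rangle|\le b+\tfrac12\xi(w)\ \ (u\in U_1),\qquad \sqrt2\,|\langle u,w\rangle|\le2b+\tfrac12\xi(w)\ \ (u\in U_2). \tag{5}$$
Put $D_j=\langle v_j-v_1,W\rangle$, so that $Y_1-Y_j\ge\Delta-D_j$. If $r_{1j}\ge0$, then
$$D_j\le z(W)+b+\tfrac12\xi(W)\le\tfrac12(1+H(W))+b\le1+b,$$
and so $S_{1j}\ge4\epsilon(1+b)$. From now on fix $j$ with $r_{1j}=-\rho<0$, and put $\sigma=\sqrt{1-\rho^2}$ and $M=M_{j|1}(Y)\le1/2$.

*Step 3: Shifting away the lead.* Let $s$ be the largest element of $\mathcal S$ such that $s\le\langle u_j,W\rangle$ and $(1+\epsilon)s<M$. If there is none, let $s=0$. Put
$$w=W-su_j,\qquad t=\max(0,\langle u_j,w\rangle),\qquad z=z(w)=z(W),\qquad \xi=\xi(w).$$
Passing from $W$ to $w$ reduces $y_j-y_l$ by at most $(1+\epsilon)s$ for each $l\in N(j|1)$. Thus, if $s>0$, then $j$ is a leader at $w$. Since $E_s$ does not occur, we have in all cases
$$z^2+\xi+2st+s^2\le1 . \tag{6}$$
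By the maximality of $s$,
$$\text{either}\quad t\le\epsilon\quad\text{or}\quad M\le s+2\epsilon . \tag{7}$$

*Step 4: We show that*
$$D_j+M\le\tfrac32+b+2\epsilon. \tag{8}$$
Let $\tau=\min(t,b)$, and note that $t^2-\xi\le\tau^2$. The Cauchy–Schwarz inequality and (6) give
$$D_j\le(1+\rho)z+\sigma(s+t)\le z+\sqrt{z^2+(s+t)^2}\le z+\sqrt{1+\tau^2}.$$
If $t\le\epsilon$, then $D_j+M\le5/2+\epsilon$, which proves (8).

Otherwise $M\le s+2\epsilon$. By (6), $z\le(1+z^2)/2\le1-s\tau$, and hence
$$D_j+s\le1+s(1-\tau)+\sqrt{1+\tau^2}.$$
For $\tau\ge1$ the right side is at most $3/2+\tau$. For $\tau\le1$ it is at most $2+(1-\tau)/2+\tau^2/2\le5/2$. Both bounds are at most $3/2+b$, so (8) follows.

*Step 5: We show that, for every $l\in N(1|j)$,*
$$D_j+D_l+M\le2+2b+7\epsilon b. \tag{9}$$
Write $r_{1l}=1-q$ and $r_{jl}=-\rho+\kappa$. The definition of $N(1|j)$ gives
$$|\kappa|\le\epsilon,\qquad 0\le q\le1-\rho^2+2\epsilon .$$
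Let $v=v_j+v_l-2v_1$. We have $\langle v_l,u_j\rangle=(\kappa-\rho q)/\sigma$, and therefore
$$\langle v,u_j\rangle\le\sigma+\min(1,\epsilon/\sigma)\le1+\epsilon.$$
It follows that
$$D_j+D_l=\langle v,W\rangle\le\langle v,w\rangle+s+\epsilon/2 . \tag{10}$$

We bound $\langle v,w\rangle$ in two ways. The component of $v$ along $v_1$ is $-(1+\rho+q)$. Treating $u_j$ and $u_l$ separately and using (5), we get
$$\langle v,w\rangle\le(2+\rho-\rho^2)z+t+b+\xi/2+2\epsilon. \tag{11}$$
On the other hand, the part of $v$ orthogonal to $v_1$ has squared length
$$2+2\rho+4q+2\kappa-(1+\rho+q)^2=2(1-\rho+\kappa)-(1-\rho-q)^2\le2(1-\rho+\epsilon).$$
The second inequality in (5), together with $z,\xi\le1\le b$, now gives
$$\begin{aligned}\langle v,w\rangle&\le(2+\rho-\rho^2+2\epsilon)z+\big(1-\tfrac\rho2+\tfrac\epsilon2\big)\big(2b+\tfrac\xi2\big)\\&\le2z+2b+\xi/2-\rho^2+4\epsilon b .\end{aligned} \tag{12}$$

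Suppose first that $t\le\epsilon$. By (10) and (11),
$$D_j+D_l+M\le\tfrac94z+s+\tfrac12\xi+b+\tfrac12+4\epsilon .$$
By (6), $\frac94z+s\le\frac52\sqrt{z^2+s^2}\le\frac52(1-\xi/2)$. So the right side is at most $3+b+4\epsilon$, and (9) holds.

By (7) we may now suppose that $M\le s+2\epsilon$. Put $x=1-t$ and $\alpha=2sx-s^2$. By (6),
$$2z+\xi/2+2s\le1+z^2+\xi+2s\le2+\alpha .$$
If $\alpha\le\rho^2$, then (9) follows from (10) and (12).

If $\alpha>\rho^2$, then $x>0$ and $\alpha\le x^2$. We claim that $\alpha+\rho-\rho^2\le x$.

- If $\alpha\le1/4$, then $\rho<\sqrt\alpha\le1/2$, so $\rho-\rho^2\le\sqrt\alpha-\alpha\le x-\alpha$.
- If $\alpha>1/4$, then $x>1/2\ge s$, so $\alpha\le x-1/4$, while $\rho-\rho^2\le1/4$.

This proves the claim. Now (10) and (11) give
$$D_j+D_l+M\le2+\alpha+\rho-\rho^2+t+b+5\epsilon\le3+b+5\epsilon,$$
which proves (9).

*Step 6: Conclusion.* If $M_{1|j}(Y)=1/2$, then by (8)
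$$S_{1j}\ge\Delta-D_j-M+\tfrac12\ge\Delta-1-b-2\epsilon.$$
Otherwise $M_{1|j}(Y)\ge Y_1-Y_l\ge\Delta-D_l$ for some $l\in N(1|j)$, and by (9)
$$S_{1j}\ge2\Delta-2-2b-7\epsilon b.$$
Both lower bounds exceed $\epsilon(1+b)$. □

To return to bounded observations, we need a normal approximation with a multiplicative error. We use Lindeberg's replacement method with smoothed maxima, following Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Below, $C$ denotes absolute constants, and $\|\partial^m f\|$ is the sum of the absolute values of all partial derivatives of order $m$ at a given point.

**Lemma 2.1:** *Let $Z_1,\dots,Z_n$ be i.i.d. in $[-1,1]^k$, with mean $\nu$ and covariance $\Sigma$. Let $\Sigma'$ be a covariance matrix with entries in $[-1,1]$ and $\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|\le\eta$. Suppose that $\varphi$ is smooth and $\|\partial^m\varphi\|\le T^m$ everywhere for $1\le m\le4$, where $T\le\sqrt n$. Then, for $G\sim N(\sqrt n\,\nu,\Sigma')$,*
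$$E\exp\varphi\Big(n^{-1/2}\sum_tZ_t\Big)\le\exp\{C(\eta T^2+T^3/\sqrt n)\}\;E\,e^{\varphi(G)} .$$

**Proof:** Let $f_t(x)=E\exp\varphi(x+\sqrt t\,G_0)$, where $G_0\sim N(0,\Sigma')$. Then $\|\partial^mf_t\|\le CT^mf_t$ for $m\le4$, and $f_t(x+y)\le e^{T\|y\|_\infty}f_t(x)$. The heat equation $\partial_tf_t=\frac12\sum_{i,j}\Sigma'_{ij}\partial_i\partial_jf_t$ gives
$$|\partial_tf_t|\le CT^2f_t,\qquad |\partial_t^2f_t|\le CT^4f_t .$$
Put $\beta=\eta T^2/n+T^3/n^{3/2}$. Taylor's formula, first in $x$ and then in $t$, yields
$$Ef_t\Big(x+\frac{Z_1-\nu}{\sqrt n}\Big)\le f_t(x)+\frac1n\partial_tf_t(x)+C\beta f_t(x)\le(1+C\beta)f_{t+1/n}(x).$$
Apply this for $t=0,1/n,\dots,(n-1)/n$. □

**Theorem 2.3:** *Fix $0<\epsilon\le1/4$, and let $a=\sqrt{2L+16\epsilon\Lambda}$ and $b=\max(a,\sqrt{2K})$. There are positive $\eta,d_0,\Lambda_0$, depending only on $\epsilon$, such that $R'_\epsilon$ satisfies* (2) *whenever $d\le d_0$, $\Lambda\ge\Lambda_0$ and*
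$$2d\sqrt{n_2}\ge(1+4\epsilon)(a+b). \tag{13}$$

**Proof:** Let $\Pi_i$ be the best population, and put $\Psi=\min_{j\ne i}S_{ij}$. The procedure $R_\epsilon$ is correct if $\Psi(Y)>0$. Since $a+b\ge\sqrt\Lambda$, condition (13) implies $n_2\ge\Lambda/(4d^2)$.

Apply the inequality of Hoeffding (1963) to the first and second sample moments. It shows that all entries of $\Sigma'-{\rm Cov}(Z_1)$ are at most $4\eta$ in absolute value, except with probability
$$4k^2e^{-n_1\eta^2/2}\le4\exp\{2K-\epsilon\eta^2\Lambda/(8d^2)\}. \tag{14}$$
We condition on first $n_1$ blocks for which this accuracy holds.

Let $\lambda=2\sqrt\Lambda/\epsilon$ and $f=-\max(0,\Psi)$. Then
$$1\{\Psi\le0\}\le e^{\lambda f}\le1\{\Psi\le\epsilon(a+b)\}+e^{-2\Lambda}. \tag{15}$$

The function $f$ is built from coordinates and constants by a bounded number of layers of operations. Each operation is a sum or difference of two terms, or a maximum of at most $k$ terms. Replace every maximum by $h^{-1}\log\sum_le^{hx_l}$, and call the result $f_h$.

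This smoothed maximum differs from the maximum by at most $K/h$. Its derivatives of order $m$ are $h^{m-1}$ times the joint cumulants of a random coordinate vector, so their absolute sum is at most $Ch^{m-1}$ for $m\le4$. By the chain rule and induction on the layers,
$$|f_h-f|\le CK/h,\qquad\|\partial^mf_h\|\le Ch^{m-1}\quad(1\le m\le4).$$

Take $h$ to be a large absolute multiple of $\sqrt\Lambda/\epsilon^2$, so that $\lambda|f_h-f|\le\epsilon\Lambda/2$. Conditionally on $V$, apply Lemma 2.1 to the last $n_2$ blocks, with $\varphi(x)=\lambda f_h(x+V)$ and $T=C\sqrt\Lambda/\epsilon^2$. The exponent in that lemma is at most
$$C\Lambda(\eta\epsilon^{-4}+d\epsilon^{-6}).$$
Choose $\eta$, and then $d_0$, so small that this is at most $\epsilon\Lambda$ and $T\le\sqrt{n_2}$.

The vector $G+V$ is normal with covariance $\Gamma$, and by (13) its mean satisfies the hypothesis of Theorem 2.2. Also $(1-\epsilon)a^2/2\ge L+3\epsilon\Lambda$. Hence (15) gives
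$$P(\Psi(Y)\le0)\le e^{2\epsilon\Lambda}\big(6\epsilon^{-5}e^{-L-3\epsilon\Lambda}+e^{-2\Lambda}\big)\le7\epsilon^{-5}e^{-\epsilon\Lambda}\delta .$$
For small $d_0$ and large $\Lambda_0$, this bound and (14) add up to at most $\delta/2$.

Finally we use the argument of Gupta and Hande (1990, Theorem 2.3 and Remark 2.3). Whenever $R'_\epsilon$ errs, the conditional error probability of $R_\epsilon$ given the data is at least $1/2$. So the error probability of $R'_\epsilon$ is at most $\delta$. □

We have $n_2=\lfloor(1-\epsilon)n\rfloor$ and
$$a+b=\big(1+O(\sqrt\epsilon)\big)\big(\sqrt{2L}+\sqrt{2\max(K,L)}\big).$$
Since $\epsilon$ is arbitrary, Theorem 2.3 gives the upper bound in Theorem 2.1.

## 3 Least Favorable Dependence

In this section and the next, each $F_i$ is supported on two points at which $g_i$ equals 0 and 1. The data are then equivalent to the vectors $Z_t\in\{-1,1\}^k$. We consider sample sizes $n$ of exact order $\Lambda/d^2$, so that $\Lambda/n\to0$.

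Fix $\rho\in[0,1)$ and let $\sigma=\sqrt{1-\rho^2}$. We define a *factor distribution* as follows. A random sign $B$ has mean $w/\sqrt n$. Given $B$, the coordinates are independent, and each is of one of three kinds:

1. identically $-1$;
2. equal to $B$, or equal to $-B$;
3. a random sign with conditional mean $\pm\rho B+\sigma h_l/\sqrt n$, where $l$ is the coordinate and the sign $\pm$ is prescribed.

The parameters $w$ and $h_l$ will be $O(\sqrt\Lambda)$. By the *gap* we mean $\sqrt n$ times the difference between the two largest coordinate means. A distribution belongs to $\mathcal F'$ if its gap is at least $2d\sqrt n$.

Passing to subsequences, we may assume that $K/\Lambda$ converges, and that each of $K$ and $L$ is either bounded or tends to infinity. Fix $\gamma\in(0,1)$. From now on let
$$a=\gamma\sqrt{2L},\qquad b=\gamma\sqrt{2K},$$
except that $a=0$ if $L$ is bounded and $b=0$ if $K$ is bounded. These exceptions change $a$ and $b$ by $o(\sqrt\Lambda)$.

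Probabilities below refer to all $n$ blocks, the signs $B_t$, and any auxiliary randomization. The next two lemmas use standard arguments, namely truncated second moments (see Ingster and Suslina, 2003) and a change of measure.

Both rest on the following consequence of Taylor's formula. Suppose that $P'$ is obtained from $P$ by changing $w$ by $x$ and one $h_l$ by $z$. Then, under $P$, the variable $\log(dP/dP')$ has
$$\text{mean }\ (1+o(1))\frac{x^2+z^2}2\qquad\text{and variance }\ O(x^2+z^2). \tag{16}$$

**Lemma 3.1:** *Let $P$ be a factor distribution, and let $J$ be a set of at least $\lfloor k/2\rfloor$ coordinates of the third kind with $h_j=0$. Let $P_j$ be obtained by changing $h_j$ to $b$. Then the total variation distance between $P$ and $|J|^{-1}\sum_{j\in J}P_j$ tends to zero.*

**Proof:** We may assume that $K\to\infty$. Let $\ell_j=dP_j/dP$ and $\ell'_j=\ell_j1\{\ell_j\le k^\gamma\}$. Since $b^2/2=\gamma^2K$, Chebyshev's inequality and (16) give
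$$E_P\ell'_j=P_j(\log\ell_j\le\gamma K)\to1$$
uniformly in $j$.

Given $B_1,\dots,B_n$, the $\ell_j$ are independent under $P$ and have mean one. So the average of the $\ell'_j$ has conditional variance at most $k^\gamma/|J|\to0$. Its conditional mean is at most one and has expectation tending to one. Therefore this average tends to one in probability. Since $\ell_j\ge\ell'_j$, the total variation distance $E_P(1-|J|^{-1}\sum_j\ell_j)_+$ tends to zero. □

**Lemma 3.2:** *Let $P'$ be obtained from a factor distribution $P$ by changing $w$ by $x$ and at most one $h_l$ by $z$, where $x^2+z^2\le a^2$. If $P(E)\ge1/2-o(1)$, then eventually $P'(E)>\delta$.*

**Proof:** If $a=0$, this follows from $\delta\le1/4$. Otherwise $L\to\infty$, and (16) shows that $P(dP/dP'\le e^{\gamma L})\to1$. Hence
$$P'(E)\ge(1/2-o(1))e^{-\gamma L}>e^{-L}.\qquad\square$$

**Proof of Theorem 2.1, completed:** Consider any procedure.

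First let the first two coordinates be $B$ and $-B$, let all others be $-1$, and take $w=0$. One of $\Pi_1,\Pi_2$, say $\Pi_1$, is selected with probability at most $1/2$. Change $w$ to $a$. Then $\Pi_1$ is best with gap $2a$, and by Lemma 3.2 the error probability exceeds $\delta$. So (2) fails if $2d\sqrt n\le2a$.

Next take $\rho=0$, and let all coordinates be of the third kind with $h_l=0$. Split the populations into two groups of size at least $\lfloor k/2\rfloor$. The selection falls in one of them, say $J$, with probability at most $1/2$. By Lemma 3.1 there is a $j\in J$ such that, under $P_j$, the selection falls in $J$ with probability at most $1/2+o(1)$.

Raise $h_j$ from $b$ to $a+b$. Then $\Pi_j$ is best with gap $a+b$, and by Lemma 3.2 the error probability exceeds $\delta$. So (2) fails, at a product distribution, if $2d\sqrt n\le a+b$.

Letting $\gamma\to1$, we obtain
$$n^*\ge\frac{2L-o(\Lambda)}{d^2},\qquad n^*\ge n_{\rm ind}\ge(1-o(1))\frac{(\sqrt K+\sqrt L)^2}{2d^2}.$$
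Together with the upper bound of Section 2, these prove all the assertions. □

**Remark 3.1:** The second bound is the counterpart of the classical sphere-packing bound for orthogonal signals (Gallager, 1968, Chapter 8). The substance of Theorem 2.1 is that no other dependence is asymptotically harder than these two examples.

## 4 Comparison with Classical Procedures

Let $R_{\rm mean}$ select the population with the largest sample mean of $g_i(X_{it})$, with ties broken in any way.

Call a procedure *monotone* if, for each $i$, the conditional probability of selecting $\Pi_i$ never decreases when some of the values $g_j(X_{jt})$, $j\ne i$, are lowered. Examples are $R_{\rm mean}$ with uniform tie breaking, the same rule with fixed constants added to the sample means, and the randomized procedure of Gupta and Hande.

Define $n_{\rm mean}$ and $n_{\rm mon}$ as $n^*$ was defined, allowing only $R_{\rm mean}$ and only monotone procedures, respectively.

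**Theorem 4.1:** *Under* (1),
$$n_{\rm mean}\sim\frac{\big(\sqrt L+\sqrt{K+L}\big)^2}{2d^2}.$$

**Proof:** By Hoeffding's inequality, the best coordinate of $n^{-1/2}\sum_tZ_t$ falls below its mean by $\sqrt{2\log(2/\delta)}$ or more with probability at most $\delta/2$. Similarly, the probability that some other coordinate exceeds its mean by $\sqrt{2\log(2k/\delta)}$ or more is at most $\delta/2$. This gives the upper bound.

For the lower bound, let the first coordinate be $B$, and let all others have conditional mean $-\rho B$. Choose $w$ so that
$$(1+\rho)w=\sigma b-(1-\gamma)\sqrt\Lambda,$$
and apply Lemma 3.1 with $J=\{2,\dots,k\}$. Under $P_j$, the variable $n^{-1/2}\sum_t(Z_{jt}-Z_{1t})$ has mean $(1-\gamma)\sqrt\Lambda$ and variance at most 4. It follows that, under $P$ also, $R_{\rm mean}$ selects $\Pi_1$ with probability tending to zero.

Now raise $w$ by $a$. By Lemma 3.2, condition (2) fails if
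$$2d\sqrt n\le(1+\rho)a+\sigma b-(1-\gamma)\sqrt\Lambda .$$
The supremum of $(1+\rho)a+\sigma b$ over $\rho$ is $a+\sqrt{a^2+b^2}$. Since $K/\Lambda$ converges, a fixed $\rho<1$ comes arbitrarily close to it in ratio. Let $\gamma\to1$. □

**Theorem 4.2:** *Under* (1), *if $K\le9L$, then*
$$n_{\rm mon}\ge(1-o(1))\,\frac{4L+4K/3}{2d^2}.$$

**Proof:** Fix a monotone procedure, and split the populations into groups $I$ and $J$ of size at least $\lfloor k/2\rfloor$. For $i\in I$ and $j\in J$, let $Q_{ij}$ be the factor distribution with $w=0$ in which coordinates $i$ and $j$ have conditional means
$$\rho B+\sigma b/\sqrt n\qquad\text{and}\qquad-\rho B+\sigma b/\sqrt n,$$
and all other coordinates are $-1$.

Under $Q_{ij}$ the probabilities of selecting $\Pi_i$ and $\Pi_j$ add up to at most one. After interchanging the groups and the sign of $B$ if necessary, we can therefore find $i\in I$ with
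$$|J|^{-1}\sum_{j\in J}Q_{ij}(\Pi_i\text{ is selected})\le1/2 .$$

In each $Q_{ij}$, raise the coordinates in $J\setminus\{j\}$ from $-1$ to random signs with conditional mean $-\rho B$. By monotonicity the displayed inequality remains true. By Lemma 3.1 we may then replace $h_j=b$ by $h_j=0$, at the cost of $o(1)$. We have obtained a single factor distribution under which $\Pi_i$ is selected with probability at most $1/2+o(1)$.

Since $K\le9L$, we have $b\le3a$. Raise $h_i$ by $z=b/3$, and raise $w$ by $x=\sqrt{a^2-b^2/9}$. Then $\Pi_i$ is best with gap $2\rho x+4\sigma b/3$, and by Lemma 3.2 the error probability exceeds $\delta$. The supremum of this gap over $\rho$ is
$$\sqrt{4x^2+16b^2/9}=\sqrt{4a^2+4b^2/3}.$$
Choose $\rho$ as in the previous proof, and let $\gamma\to1$. □

### 4.1 Asymptotic Relative Efficiency

The numerator in Theorem 4.2 exceeds that in Theorem 2.1 by $4K/3$ if $K\le L$, and by $(\sqrt{3L}-\sqrt{K/3})^2$ if $L\le K\le9L$. Hence, if $K/L$ tends to a limit in $(0,9)$, no monotone procedure is asymptotically most economical. For $k\sim1/\delta$ we have
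$$\frac{n_{\rm mean}}{n^*}\to\frac{(1+\sqrt2)^2}4\approx1.46,\qquad\liminf\frac{n_{\rm mon}}{n^*}\ge\frac43 .$$

The table in Section 1 follows from the same proofs. The upper bounds hold at every $n$ which exceeds the threshold by a fixed proportion. The lower bounds hold at every $n$ of order $\Lambda/d^2$ which falls short of it by a fixed proportion. Take $2nd^2\sim4K$ and $\delta=k^{-c}$. The critical values of $c$ in Theorems 4.1, 4.2 and 2.1 solve
$$\sqrt c+\sqrt{1+c}=2,\qquad4c+\tfrac43=4,\qquad\sqrt c+\sqrt{\max(1,c)}=2 .$$
They are $9/16$, $2/3$ and $1$, respectively.

**Remark 4.1:** The proof of Theorem 4.2 shows why monotonicity must be given up. If $\Pi_j$ is closely followed by many companions, its good showing may be the luck of the largest of many. Lowering those companions removes this explanation. It should therefore count in favor of $\Pi_j$ and against its opponent, which a monotone procedure cannot allow.

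**Remark 4.2:** The sample sizes obtained here are first-order asymptotic, and we make no claim about the performance of $R'_\epsilon$ in small samples. The corresponding problem for fixed $d$, and its analogue for subset selection, are not settled by these results.

## References

[1] Bahadur, R. R. and Goodman, L. A. (1952) "Impartial decision rules and sufficient statistics." *Annals of Mathematical Statistics* 23, 553–562.

[2] Bechhofer, R. E. (1954) "A single-sample multiple decision procedure for ranking means of normal populations with known variances." *Annals of Mathematical Statistics* 25, 16–39.

[3] Chatterjee, S. (2005) "A simple invariance theorem." arXiv:math/0508213.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors." *Annals of Statistics* 41, 2786–2819.

[5] Eaton, M. L. (1967) "Some optimum properties of ranking procedures." *Annals of Mathematical Statistics* 38, 124–137.

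[6] Gallager, R. G. (1968) *Information Theory and Reliable Communication.* Wiley, New York.

[7] Gupta, S. S. and Hande, S. N. (1990) "On some nonparametric selection procedures." Technical Report #90-60C, Department of Statistics, Purdue University.

[8] Gutmann, S. and Maymin, Z. (1987) "Is the selected population the best?" *Annals of Statistics* 15, 456–461.

[9] Hall, W. J. (1958) "Most economical multiple-decision rules." *Annals of Mathematical Statistics* 29, 1079–1094.

[10] Hoeffding, W. (1963) "Probability inequalities for sums of bounded random variables." *Journal of the American Statistical Association* 58, 13–30.

[11] Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[12] Joo, J. (2025) "Selecting the best arm in one-shot multi-arm RCTs: the asymptotic minimax-regret decision framework for the best-population selection problem." arXiv:2509.03796.

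[13] Nelson, B. L. and Matejcik, F. J. (1995) "Using common random numbers for indifference-zone selection and multiple comparisons in simulation." *Management Science* 41, 1935–1945.

[14] Ramberg, J. S. (1972) "Selection sample size approximations." *Annals of Mathematical Statistics* 43, 1977–1980.

[15] Saad, E. M., Blanchard, G. and Verzelen, N. (2023) "Covariance-adaptive best arm identification." *Advances in Neural Information Processing Systems* 36.

[16] Sobel, M. and Huyett, M. J. (1957) "Selecting the best one of several binomial populations." *Bell System Technical Journal* 36, 537–576.

[17] Sood, A. (2025) "Powerful rank verification for multivariate Gaussian data with any covariance structure." arXiv:2503.01065.

[18] Tamhane, A. C. (1980) "Selecting the better Bernoulli treatment using a matched samples design." *Journal of the Royal Statistical Society, Series B* 42, 26–30.

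[19] Wu, Y. and Chen, P. (2026) "Least-favorable location for binomial top-$t$ selection." arXiv:2609.03466.

[20] Zrnic, T. and Fithian, W. (2024) "A flexible defense against the winner's curse." arXiv:2411.18569.

[21] "Inferring the winner among dependent binomials" (2026). arXiv:2612.20565.

[22] "Adapting to effective multiplicity in the winner's curse problem" (2026). arXiv:2612.38403.
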